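\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\MD}{\mathsf{D}}

\title{Asymptotically Matching Heavy Traffic Bounds for GI/H/n Queues:
Theory and Application}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the stationary first-come-first-serve queue with $n$ servers,
renewal arrivals of finite variance, and hyper-exponential service with
finitely many phases. The traffic intensity $\rho_n$ tends to one and the
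delay probability tends to $\alpha\in(0,1)$. We prove explicit upper and
lower bounds on $\beta=\lim(1-\rho_n)\sqrt n$, valid for every such $\alpha$
and every arrival variability. For a fixed model their difference is
$O((\log(1/\alpha))^{-3/2})$ as $\alpha\to0$, whereas the earlier bounds of
Zheng, Shroff and Sinha move infinitely far apart unless service is
exponential. We also determine exactly the term of this order in $\beta$.
As an application, we bound the number of machines that a large cloud must
keep active.
\end{abstract}

\section{Introduction}
\label{intro}

A data center or call center with thousands of servers can run close to
full utilization and still serve most jobs at once. Halfin and Whitt
\cite{HW} showed, for exponential service, that this happens when
$(1-\rho_n)\sqrt n$ tends to a positive constant $\beta$. Spare servers cost
power and money, so the designer wants the smallest $\beta$ that meets a
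given delay probability $\alpha$. This paper addresses that question for
hyper-exponential service times.

The process limits in this regime are due to Puhalskii and Reiman \cite{PR}
for phase-type service and to Reed \cite{Reed} for general service. Dieker
and Gao \cite{DG} proved that the phase-type limit is positive recurrent.
Gamarnik and Goldberg \cite{GG} proved tightness of the stationary queue
lengths and bounded their tail exponent. Aghajani and Ramanan \cite{AR}
proved convergence of the stationary laws. None of these results gives
$\beta$ explicitly in terms of $\alpha$.

There are also quantitative results. Let $c$ and $c_s$ be the coefficients
of variation of the inter-arrival and service times. Goldberg \cite{Gold}
showed, for general service, that
$\limsup_{\beta\to\infty}\beta^{-2}\log\alpha\le-1/(16(2c_s^2+c^2+1))$.
Li and Goldberg \cite{LG} bounded the queue length and the delay probability
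for all $n$, with very large constants, and Hong \cite{Hong} bounded the mean
queue length with small constants for light-tailed service. Whitt \cite{W04}
proposed an approximation for $\alpha$ based on the asymptotic peakedness
$z$. It is exact for a mixture of one exponential law and an atom at zero
\cite{W05}. The closest work is Proposition~1 of Zheng, Shroff and Sinha
\cite{ZSS}. They split a system with $k$ service phases into $k$ separate
queues and obtain an interval $L\le\beta\le U$.

The present paper goes beyond these results in three respects. First, for
$k\ge2$ the length of $[L,U]$ tends to infinity as $\alpha\to0$, while the
length of our interval tends to zero. Second, we prove that Whitt's
approximation never overestimates the limiting delay probability of the
GI/H/n queue, however variable the arrivals are, and we bound its relative
error explicitly. Third, we find the exact leading term of that error. We do
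not obtain a closed formula for $\beta$ at fixed $\alpha$.

The method is an integration by parts formula for the limiting diffusion.
Its random coefficient is a Stein kernel, in the spirit of Nourdin and
Peccati \cite{NP} and Viens \cite{Viens}. We construct it from the time shift
of the driving noise. This makes it a functional of a linear differential
equation, which can be bounded on every sample path. A different use of
Stein's method for many-server queues, to obtain rates of convergence, is in
\cite{BD}.

Our contributions, all for the model of Section~\ref{model}, are the
following.
\begin{itemize}
\item We prove bounds $L^*\le\beta\le U^*$ and an explicit estimate of
$U^*-L^*$ (Proposition~\ref{main}). For Poisson arrivals, $L^*>L$ whenever
$k\ge2$, and $U^*<U$ whenever $k\ge3$, or $k=2$ and $\alpha$ is below an
explicit threshold. Corollary~\ref{compare} also treats other arrivals, for
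which the formulas in \cite{ZSS} need a correction.
\item For a fixed model and $\alpha\to0$, we determine $\beta$ with an error
of smaller order than $(\log(1/\alpha))^{-3/2}$ (Proposition~\ref{second}).
\end{itemize}

Section~\ref{model} describes the model. Sections~\ref{mwt} and~\ref{small}
prove the two propositions. Section~\ref{cloud} turns them into a design
rule, Section~\ref{numer} evaluates the bounds, and Section~\ref{concl}
concludes.

\section{System Model and QoS Class}
\label{model}

\subsection{System Model and Preliminaries}

The $n$th system has $n$ identical servers, an unlimited buffer, and the
first-come-first-serve (FCFS) discipline. Its inter-arrival times are i.i.d.\
copies of $\tau/\lambda_n$. Here $\tau>0$ has a fixed law with mean $1$ and
variance $c^2\in[0,\infty)$. Service times are i.i.d., independent of the
arrivals, with distribution function $F$ and density $g$, where
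\[
\bar F(t)=1-F(t)=\sum_{i=1}^kP_ie^{-\mu_it},\qquad
0<\mu_1<\dots<\mu_k,\quad P_i>0,\quad\sum_iP_i=1 .
\]
Put $\mu=(\sum_iP_i/\mu_i)^{-1}$, $g_0=g(0)=\sum_iP_i\mu_i$ and
$c_s^2=2\mu^2\sum_iP_i/\mu_i^2-1$. We assume $\rho_n=\lambda_n/(n\mu)<1$.
The system is in its time-stationary regime, obtained by starting it empty in
the remote past with stationary arrivals. The number of jobs in it is $Q_n$.

The results use the constants
\begin{gather}
z_0=\frac{1+c^2}{2},\qquad
z=1+(c^2-1)\mu\sum_{i,j}\frac{P_iP_j}{\mu_i+\mu_j},\qquad
\bar z=\frac{c^2+c_s^2}{2},\label{zs}\\
\Lambda=\frac{\max(1,c^2)}{z_0}\Big(\frac{g_0}{\mu_1}-1\Big),\qquad
K=\frac{z\,g_0}{z_0\,\mu}-1.\label{LK}
\end{gather}
The constant $z$ is the asymptotic peakedness used in \cite{W04}. None of
these constants depends on the unit of time, so \emph{in all proofs we take
$\mu=1$.}

\subsection{Definition of the QoS Class}

As in \cite{ZSS}, a sequence of systems is in the Minimal-Waiting-Time (MWT)
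class of quality of service (QoS) if
\begin{equation}\label{class}
\lim_{n\to\infty}\rho_n=1,\qquad
\lim_{n\to\infty}\PP\{Q_n\ge n\}=\alpha\in(0,1).
\end{equation}
Let $\mathcal N$ be a standard normal variable, with density $\phi$ and
distribution function $\Phi=1-\bar\Phi$. Define
\[
\cM(x)=\frac{\Phi(x)}{\phi(x)}=\int_0^\infty e^{xt-t^2/2}\,dt,\qquad
\alpha_0(b)=\frac1{1+b\cM(b)}\quad(b\ge0).
\]
The function $\cM$ is increasing and log-convex, and $\cM'=1+x\cM$. The
Halfin--Whitt function $\alpha_0$ decreases from $1$ to $0$, and
\begin{equation}\label{logder}
b\le-(\log\alpha_0)'(b)=b+\frac{\cM(b)}{1+b\cM(b)}\le b+\frac1b .
\end{equation}
We write $\psi=\psi(\alpha)=\alpha_0^{-1}(\alpha)$. Then
$\psi\sim\sqrt{2\log(1/\alpha)}$ as $\alpha\to0$.

\section{Heavy Traffic Limit Analysis for the MWT Class}
\label{mwt}

Our first result locates the spare capacity of the MWT class.

\begin{proposition}\label{main}
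Assume \eqref{class}. Then $\beta=\lim_n(1-\rho_n)\sqrt n$ exists. It depends
only on $\alpha$, $c$ and $F$, and as a function of $\alpha$ it is a
decreasing bijection from $(0,1)$ to $(0,\infty)$. It satisfies
\begin{equation}\label{bounds}
L^*\le\beta\le U^*,\qquad L^*=\sqrt z\,\psi,\qquad
U^*=\min\{\sqrt z\,\psi^*,\ \sqrt{\bar z}\,\psi\},
\end{equation}
where $\psi^*$ is the unique positive solution $b$ of
\begin{equation}\label{root}
\alpha b-(1-\alpha)\frac{\phi(b)}{\Phi(b)}
=\Lambda\big(\phi(\Phi^{-1}(\alpha))-\alpha b\big).
\end{equation}
The two bounds satisfy
\begin{equation}\label{gap}
U^*-L^*\le\frac{\sqrt z\,\Lambda}{\psi+\psi^3}.
\end{equation}
Moreover, with $b=\beta/\sqrt z$ and for every $x\ge0$,
\begin{gather}
\alpha_0(b)\le\alpha\le\alpha_0(b)\Big(1+\frac{\Lambda}{1+b^2}\Big),
\label{relerr}\\
\alpha e^{-\beta x/z}\le\lim_{n\to\infty}\PP\{Q_n\ge n+x\sqrt n\}
\le\alpha e^{-\beta x/\bar z}.\label{tail}
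\end{gather}
\end{proposition}

The left side of \eqref{root} minus its right side increases strictly from a
negative value to infinity, so $\psi^*$ is well defined. The quantity
$\alpha_0(\beta/\sqrt z)$ is Whitt's approximation. The exponent
$\beta/\bar z$ in \eqref{tail} is the one obtained in \cite{GG} for
$x\to\infty$.

To prove Proposition~\ref{main}, we first pass to a limiting diffusion
(Lemmas~\ref{path} and~\ref{limit}). We then derive two identities for it
(Lemma~\ref{stein}) and bound their coefficients (Lemmas~\ref{order}
and~\ref{kernel}).

Let $p=(P_1,\dots,P_k)^\top$ and $R=\mathrm{diag}(\mu_i)$. Let $\one$ be the
vector of ones and $\ell=R^{-1}\one$, so that $p^\top\ell=1$. Vector
inequalities are coordinatewise. Put
\[
\Sigma=2\,\mathrm{diag}(p)+(c^2-1)pp^\top,\qquad
\Gamma=\int_0^\infty e^{-Rt}\Sigma e^{-Rt}dt
=\Big(\frac{\Sigma_{ij}}{\mu_i+\mu_j}\Big)_{i,j}.
\]
Both matrices are positive definite. Also $R\Gamma+\Gamma R=\Sigma$,
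$\Sigma\one=2z_0p$ and $\one^\top\Gamma\one=z$. The letter $C$ denotes
positive constants that depend only on $c$ and $F$. We study the equation
\begin{equation}\label{eq}
dx=\big(-Rx+Rp\,(\one^\top x-\beta)^+\big)dt+d\omega .
\end{equation}
When $\omega$ is a Brownian motion, this is the diffusion of \cite{PR}. The
next two lemmas give versions of known stability and convergence results
\cite{PR,DG,AR}. We prove them because we need the pathwise estimates, and
because we assume only two moments of $\tau$.

\begin{lemma}\label{path}
Let $\beta>0$. Let $x$ solve \eqref{eq} on $[-T,0]$, where $\omega$ is
c\`adl\`ag and $\omega(0)=0$. Put $M=\beta+|x(-T)|+\sup|\omega|$.
\begin{enumerate}
\item[(a)] There is $C_0\ge1$, depending only on $F$, such that
$|x(0)|\le C(\beta+N)$, where $\epsilon=\beta/C_0$ and
$N=\sup_{0\le t\le T}(|\omega(-t)|-\epsilon t)+(|x(-T)|-\epsilon T)^+$.
\item[(b)] The set $\{t:\one^\top x(t)<\beta\}$ has Lebesgue measure at least
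$\beta T/(CM)-1$.
\item[(c)] If $\tilde x$ is another solution with the same $\omega$, and
$M'=M+|\tilde x(-T)|$, then
$|x(0)-\tilde x(0)|\le CM'e^{-\beta T/(CM')}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $s=\one^\top x$ and $w=(\beta-s)^+$. By \eqref{eq},
\begin{equation}\label{work}
d(\ell^\top x)=(w-\beta)\,dt+\ell^\top d\omega .
\end{equation}
Let $y$ solve $dy=-Ry\,dt+d\omega$ with $y(-T)=x(-T)$. Then $x\ge y$.

(a) For any $\epsilon\in(0,\beta]$, variation of constants for $y-\omega$
gives $|y(-t)|\le C(\beta+N+\epsilon t)$. Hence $w(-t)$ obeys a bound of the
same form. The vector $u=x-ps$ has coordinate sum zero and satisfies
\[
du=-(I-p\one^\top)R\,\big(u+p(\beta-w)\big)dt+(I-p\one^\top)d\omega .
\]
The matrix $-(I-p\one^\top)R$ is the transposed generator of the irreducible
Markov chain with jump rates $\mu_iP_j$. Its exponential therefore decays
exponentially on vectors of sum zero. So also
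$|u(-t)|\le C(\beta+N+\epsilon t)$. Since $\ell^\top x=\ell^\top u+s$,
Eq.~\eqref{work} gives
\[
s(0)\le s(-t)+\int_{-t}^0w+C_1(\beta+N+\epsilon t)-\beta t ,
\]
with $C_1$ independent of $\epsilon$. Take $C_0=C_1+\sqrt k$. If $s>\beta$ on
all of $[-T,0]$, use $t=T$ and $s(-T)\le\sqrt k(N+\epsilon T)$. Otherwise let
$-t$ tend to the supremum of the set $\{s\le\beta\}$ from within that set, so
that the integral tends to zero. In both cases $s(0)\le C(\beta+N)$. With
$s(0)\ge\beta-w(0)$ and the bound on $u(0)$, this proves (a).

(b) We have $|y|\le CM$, so $w\le CM$ and $\ell^\top x(0)\ge-CM$. Integrating
\eqref{work} gives $\beta T\le CM(1+\mathrm{Leb}\{w>0\})$.

(c) The difference $\delta=\tilde x-x$ solves
\begin{equation}\label{lin}
\delta'=(-R+\hat a(t)Rp\one^\top)\delta ,
\end{equation}
where $\hat a\in[0,1]$ is a difference quotient of $(\cdot-\beta)^+$. The
off-diagonal entries are nonnegative, so \eqref{eq} preserves order. By
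comparing both solutions with the one started at $x(-T)\vee\tilde x(-T)$, we
may assume $\delta\ge0$. Then
$(\ell^\top\delta)'=-(1-\hat a)\one^\top\delta
\le-\mu_1(1-\hat a)\ell^\top\delta$. Also $\hat a=0$ when
$\one^\top\tilde x<\beta$. Now apply (b) to $\tilde x$.
\end{proof}

Let $W$ be a two-sided Brownian motion with covariance matrix $\Sigma$ and
$W(0)=0$. Let $X^T$ solve \eqref{eq} with $\omega=W$ and $X^T(-T)=0$.

\begin{lemma}\label{limit}
Let $\beta>0$. As $T\to\infty$ through the integers, $X^T(t)$ converges a.s.\
and in every $L^r$, $r<\infty$, to a stationary solution $X(t)$. Put
$S(t)=\one^\top X(t)$ and $S=S(0)$. Then $S$ has no atoms and is
nonincreasing in $\beta$. Along any sequence of systems with $n\to\infty$ and
$(1-\rho_n)\sqrt n\to\beta$, we have $(Q_n-n)/\sqrt n\Rightarrow S-\beta$.
\end{lemma}

\begin{proof}
By Lemma~\ref{path}(a), $|X^T(t)|\le\Xi(t)$, where
\[
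\Xi(t)=C\Big(\beta+\sup_{s\ge0}\big(|W(t)-W(t-s)|-\epsilon s\big)\Big).
\]
This process is stationary and has all moments. Put
$M_t=\beta+\Xi(-t)+\sup_{[-t,0]}|W|$. Every $L^r$ norm of $M_t$ is
$O(\sqrt t)$. Since $e^{-x}\le j!\,x^{-j}$, it follows that
\begin{equation}\label{decay}
\big\|M_te^{-\beta t/(CM_t)}\big\|_r=O(t^{-j})\quad\text{for all }r,j\ge1 .
\end{equation}
Lemma~\ref{path}(c) now gives the convergence of $X^T$. The limit solves
\eqref{eq}, is adapted, and commutes with time shifts of $W$.

The process $S(t)$ is a continuous semimartingale with quadratic variation
$2z_0t$. By the occupation formula it spends zero time at any given level,
and by stationarity $S$ has no atoms. Lowering $\beta$ adds a nonnegative
forcing term to \eqref{lin}, which proves monotonicity in $\beta$.

In the $n$th queue, draw the phase of each job when its service starts. Let
$Z_i$ be the number of phase $i$ jobs in service. Let $A$, $J_i$ and $D_i$
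count arrivals, phase $i$ service starts and phase $i$ departures, each
normalized to vanish at time $0$. Put $J=\sum_iJ_i$ and
\begin{align*}
\sqrt n\,X^{(n)}_i&=Z_i+P_i(Q_n-n)^+-\lambda_nP_i/\mu_i,\\
\sqrt n\,W^{(n)}_i&=P_i(A-\lambda_nt)+(J_i-P_iJ)
-\Big(D_i-\mu_i\int_0^tZ_i\Big).
\end{align*}
Then $X^{(n)}$ solves \eqref{eq} exactly, with $\omega=W^{(n)}$ and with
$\beta_n=(1-\rho_n)\sqrt n$ in place of $\beta$. Also
$\one^\top X^{(n)}-\beta_n=(Q_n-n)/\sqrt n$.

We claim that $\E\sup_{[0,t]}|W^{(n)}|^2\le C(1+t)$. The last two terms of
$\sqrt n\,W_i^{(n)}$ are martingales with expected quadratic variation at
most $n+n\mu_kt$, so Doob's inequality applies. For an ordinary renewal
process $A_0$ with steps $\tau_j$,
\[
\sup_{s\le t}|A_0(s)-s|\le1+\max_{m\le A_0(t)+1}
\Big|\sum_{j\le m}(\tau_j-1)\Big| .
\]
This has second moment at most $C(1+t)$, by Doob's inequality and Wald's
identity. The stationary initial delay $\tau_0$ adds a term with
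$\E\min(\tau_0,t)^2\le t\,\E\tau_0=z_0t$. The claim follows.

The increments of $W^{(n)}$ are stationary. Chebyshev's inequality on dyadic
time intervals therefore shows that
$\sup_{t\ge0}(|W^{(n)}(-t)|-\epsilon t)$ is tight in $n$, for each
$\epsilon>0$. Letting $T\to\infty$ in Lemma~\ref{path}(a), we see that
$X^{(n)}(0)$ is tight.

Fix $T$. By Gronwall's inequality, $\sup_{[-T,0]}|X^{(n)}|$ is tight. Hence
$Z_i/n\to P_i/\mu_i$ and $J(t)/n\to t$, uniformly on $[-T,0]$ in probability.
After time $-T$, represent $D_i$ by a unit Poisson process run on the clock
$\mu_i\int Z_i$, and $J_i$ by sums of i.i.d.\ phase labels run on the clock
$J$. These primitives and the arrivals are independent. The functional
central limit theorem and the random time change theorem \cite{Bill} give
$W^{(n)}\Rightarrow W$ on $[-T,0]$, since
\[
c^2pp^\top+(\mathrm{diag}(p)-pp^\top)+\mathrm{diag}(p)=\Sigma .
\]
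The solution of \eqref{eq} started from zero at time $-T$ is continuous in
$(\omega,\beta)$ for the uniform norm. With data $(W^{(n)},\beta_n)$, its
value at time $0$ thus converges in law to $X^T(0)$. By Lemma~\ref{path}(c),
the distance from this value to $X^{(n)}(0)$ tends to zero in probability as
$T\to\infty$, uniformly in $n$. Hence $X^{(n)}(0)\Rightarrow X(0)$.
\end{proof}

We compare $X$ with the infinite-server limit
$G(t)=\int_{-\infty}^te^{-R(t-s)}dW(s)$. Put $S_G=\one^\top G$, which is a
centered Gaussian process of variance $z$, and $q(t)=(S(t)-\beta)^+$. Since
$(X-G)'=-R(X-G)+Rpq$ and both processes are stationary,
\begin{equation}\label{Y}
Y(t):=S(t)-S_G(t)=\int_0^\infty g(s)\,q(t-s)\,ds\ge0 .
\end{equation}
The symbols $q$, $Y$ and $S_G$ without an argument refer to time $0$.

Let $a(t)=1\{S(-t)>\beta\}$ for $t\ge0$. For $v\in\mathbb R^k$ put
$h_v=p^\top Rv$. The adjoint of \eqref{lin}, in reversed time, is
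\begin{equation}\label{adj}
v'=-Rv+a(t)\,h_v\one .
\end{equation}
It preserves order, and $(p^\top v)'=-(1-a)h_v$. So every nonnegative
solution, and its derivative, is bounded by $C|v(0)|$. Let $\xi$ and $\eta$
be the solutions with $\xi(0)=\one$ and $\eta(0)=\ell$. Define
\[
\tilde\eta(t)=\eta(t)-e^{-Rt}\ell,\quad
\langle u,v\rangle=\int_0^\infty u^\top\Sigma v\,dt,\quad
\cT=-\langle\xi,\eta'\rangle,\quad \cV=\langle\xi,\tilde\eta'\rangle .
\]

\begin{lemma}\label{stein}
Almost surely $\xi$ is integrable. If $f$ is Lipschitz on $\mathbb R$ and
continuously differentiable away from $\beta$, then
\begin{align}
\E[\min(S,\beta)f(S)]&=\E[\cT f'(S)],\label{id1}\\
\E[(q-Y)f(S)]&=\E[\cV f'(S)].\label{id2}
\end{align}
\end{lemma}

\begin{proof}
The variables $I(\varphi)=\int_{-\infty}^0\varphi(-s)^\top dW(s)$ form an
isonormal process for $\langle\cdot,\cdot\rangle$. Let $\MD$ be its Malliavin
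derivative, with domain $\mathbb D^{1,2}$. We use the closedness of $\MD$,
the chain rule, and the formula $\E[BI(\varphi)]=\E\langle\MD B,\varphi\rangle$
\cite[Chapter~1]{Nua}.

The variable $X^T(0)$ is a Lipschitz function of the path of $W$ on $[-T,0]$,
so it lies in $\mathbb D^{1,2}$. Almost surely $\one^\top X^T$ spends zero
time at $\beta$. At such a path, the difference quotients in \eqref{lin}
converge a.e.\ to the indicator of $\{\one^\top X^T>\beta\}$. Hence
$\MD(v_0^\top X^T(0))$ is, on $[0,T]$, the solution of \eqref{adj} started at
$v_0$, with $a^T(t)=1\{\one^\top X^T(-t)>\beta\}$ in place of $a$. It vanishes
after $T$. By Lemma~\ref{path}(b), its norm at time $t\le T$ is at most
\[
C|v_0|\exp\Big(-\mu_1\int_0^t(1-a^T)\Big)\le C|v_0|e^{-\beta t/(CM_t)} .
\]
By \eqref{decay}, the right side is integrable and square integrable for
$d\PP\,dt$. Also $a^T\to a$ almost everywhere. Dominated convergence and
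closedness show that $\xi$ is integrable and that
\[
\MD S=\xi,\qquad \MD(\ell^\top X(0))=\eta,\qquad
\MD\big(\ell^\top(X-G)(0)\big)=\tilde\eta .
\]
By \eqref{adj}, the time derivatives of these three functions are also
square integrable for $d\PP\,dt$.

Let $B(t)$ be $\ell^\top X(t)$ or $\ell^\top(X-G)(t)$. Its drift $\dot B$ at
time $0$ is $-\min(S,\beta)$ or $q-Y$, respectively. We claim that
\begin{equation}\label{shift}
\E[\Psi\dot B]=\E\big\langle\MD\Psi,(\MD B(0))'\big\rangle
\qquad\text{for all }\Psi\in\mathbb D^{1,2}.
\end{equation}
This is an instance of the formula for the generator of a second quantized
semigroup (see \cite{CG}), and it has a short direct proof. Take
$\Psi=e^{I(\varphi)}$ with $\varphi\in C_c^\infty((0,\infty);\mathbb R^k)$. By
stationarity, for $s>0$,
\[
\E[\Psi B(s)]=\E\big[e^{I(\varphi(\cdot-s))}B(0)\big].
\]
Differentiate at $s=0$. On the left, $W(s)$ is independent of $\Psi$. On the
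right, integrate by parts and use $\langle\varphi,\varphi'\rangle=0$. This
gives
\[
\E[\Psi\dot B]=-\E[\Psi B(0)I(\varphi')]
=-\E[\Psi\langle\MD B(0),\varphi'\rangle]
=\E\big\langle\Psi\varphi,(\MD B(0))'\big\rangle .
\]
Here $\Psi\varphi=\MD\Psi$. Such variables $\Psi$ span a dense subspace of
$\mathbb D^{1,2}$, so \eqref{shift} holds. Finally take $\Psi=f(S)$. Since
$S$ has no atom at $\beta$, we have $\MD\Psi=f'(S)\xi$.
\end{proof}

The next two lemmas are deterministic, and hold for any measurable
$a:[0,\infty)\to[0,1]$. For $v\in\mathbb R^k$ and $r\ge0$ define
\[
H_v(r)=\sum_jP_j\mu_je^{-\mu_jr}v_j,\qquad
\Omega(v)=\one^\top\Gamma Rv
=\int_0^\infty H_v(r)\big(F(r)+c^2\bar F(r)\big)dr .
\]
The two expressions for $\Omega$ agree, because in each the coefficient of
$v_j$ is $P_j\big(1+(c^2-1)\sum_iP_i\mu_j/(\mu_i+\mu_j)\big)$. This
coefficient lies in $(0,\max(1,c^2)P_j]$. Note that $H_v(0)=h_v$,
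$\Omega(\one)=z_0$ and $\Omega(\ell)=z$.

Let $\mathcal C$ be the set of vectors of the form
$v_j=\int e^{-\mu_js}\nu(ds)$, where $\nu$ is a nonzero positive measure on
$[0,\infty)$. It contains $\one$ and $\ell$. By variation of constants, it is
invariant under \eqref{adj}. For $v\in\mathcal C$ we have
$H_v(r)=\int g(r+s)\nu(ds)$. Since $g$ is log-convex,
\begin{equation}\label{lc}
H_v(r)/g(r)\ \text{is nondecreasing in }r\qquad(v\in\mathcal C).
\end{equation}

\begin{lemma}\label{order}
Let $\xi$ and $\zeta$ solve \eqref{adj}, with $\xi(0)=\one$ and
$\zeta(0)\in\mathcal C$. Put
\[
d(t,r)=h_{\xi(t)}H_{\zeta(t)}(r)-h_{\zeta(t)}H_{\xi(t)}(r),\qquad
\Theta=h_\xi\Omega(\zeta)-h_\zeta\Omega(\xi).
\]
Then $d(t,r)/g(r)$ is nonnegative and nondecreasing in $r$, the ratio
$h_\zeta/h_\xi$ is nondecreasing in $t$, and $\Theta\ge0$. If $\xi$ is
integrable, then
\begin{equation}\label{rep}
-\langle\xi,\zeta'\rangle=\Omega(\zeta(0))+\int_0^\infty a\,\Theta\,dt .
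\end{equation}
\end{lemma}

\begin{proof}
For $0\le t\le u$ let $\pi(t,u)=H_{\xi(t)}(u-t)/H_{\zeta(t)}(u-t)$. Any
solution $v$ of \eqref{adj} satisfies
$\partial_t[H_{v(t)}(u-t)]=a\,h_v\,g(u-t)$. Therefore
\[
\partial_t\pi(t,u)=\kappa(t,u)\big(\pi(t,t)-\pi(t,u)\big),\qquad
\kappa(t,u)=\frac{a(t)\,h_{\zeta(t)}\,g(u-t)}{H_{\zeta(t)}(u-t)} .
\]
Here $\kappa\ge0$, and $\partial_u\kappa\le0$ by \eqref{lc}. All these
functions are smooth in $u$. The function $\theta=\partial_u\pi$ satisfies
\[
\partial_t\theta(t,u)=-\kappa\,\theta(t,u)
+|\partial_u\kappa|\int_t^u\theta(t,u')\,du' .
\]
Since $\pi(0,u)=g(u)/H_{\zeta(0)}(u)$, Eq.~\eqref{lc} gives
$\theta(0,u)\le0$. Fix $T$ and let $m(t)=\sup_{t\le u\le T}\theta(t,u)^+$. The
last equation gives $m(t)\le C_T\int_0^tm$ for a finite constant $C_T$. So
$m=0$, that is, $\theta\le0$.

It follows that
\[
\frac{d(t,r)}{g(r)}=h_{\zeta(t)}\,\frac{H_{\zeta(t)}(r)}{g(r)}\,
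\big(\pi(t,t)-\pi(t,t+r)\big)
\]
is a product of nonnegative nondecreasing functions of $r$. Also
$(h_\xi/h_\zeta)'=\frac{d}{dt}\pi(t,t)=\theta(t,t)\le0$, and
$\Theta=\int d(t,r)(F+c^2\bar F)(r)\,dr\ge0$.

Finally, \eqref{adj} and $\Gamma R=\Sigma-R\Gamma$ give
\[
(\xi^\top\Gamma R\zeta)'=\xi^\top\Sigma\zeta'+a\,\Theta .
\]
If $\xi$ is integrable, it tends to zero, and $\zeta$ is at most a constant
multiple of $\xi$. Integration over $[0,\infty)$ gives \eqref{rep}.
\end{proof}

\begin{remark}
The vectors $(P_j\xi_j)$ and $(P_j\eta_j)$ describe an ordinary and a
stationary renewal process with step law $F$, killed at any renewal where
$a=0$. Lemma~\ref{order} was suggested by the theorem of Burton and Waymire
\cite{BW} that a renewal process with log-convex density is associated.
\end{remark}

From now on, $d$ and $\Theta$ refer to the choice $\zeta=\eta$.

\begin{lemma}\label{kernel}
If $\xi$ is integrable, then
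\begin{equation}\label{three}
z\le\cT\le\bar z,\qquad \Theta\le\Lambda\bar F\,\Omega(\xi),\qquad
\cV\ge\int_0^\infty a\,\bar F\,\Omega(\xi)\,dt .
\end{equation}
In particular, $\cT-z=\int a\,\Theta\le\Lambda\cV$.
\end{lemma}

\begin{proof}
\emph{Bounds on $\cT$.} Eq.~\eqref{rep} gives $\cT=z+\int a\Theta\ge z$. For
the upper bound put $m_v=p^\top v$ and $\hat m_v=p^\top R^{-1}v$. Along
\eqref{adj}, $m_v'=-(1-a)h_v$ and $\hat m_v'=-m_v+ah_v$. Define
\[
d_0=\int_0^\infty d(t,r)\,dr=h_\xi m_\eta-h_\eta m_\xi,\qquad
d_1=\int_0^\infty r\,d(t,r)\,dr=h_\xi\hat m_\eta-h_\eta\hat m_\xi .
\]
The density $g$ has mean one and $d/g$ is nondecreasing in $r$. Chebyshev's
association inequality thus gives $d_1\ge d_0\ge0$. By the form of $\Sigma$,
\[
\xi'^\top\Sigma\eta-\xi^\top\Sigma\eta'=2a\,d_0+(1-c^2)(1-a)\,d_0 .
\]
The sum $\xi'^\top\Sigma\eta+\xi^\top\Sigma\eta'$ has integral
$-\one^\top\Sigma\ell=-2z_0$. Hence
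\[
\cT=z_0+\int_0^\infty\Big(a+\frac{1-c^2}{2}(1-a)\Big)d_0\,dt .
\]
Next, $(m_\xi\hat m_\eta-m_\eta\hat m_\xi)'=-a\,d_0-(1-a)d_1$, and the
expression in parentheses starts at $(c_s^2-1)/2=\bar z-z_0$ and tends to
zero. Integrating and substituting,
\[
\cT=\bar z-\int_0^\infty(1-a)\Big(d_1-\frac{1-c^2}{2}\,d_0\Big)dt\le\bar z .
\]

\emph{Bound on $\Theta$.} Let $v=\eta-(h_\eta/h_\xi)\xi$, so that
$\Theta=h_\xi\Omega(v)$. By Lemma~\ref{order},
\[
v'=-Rv-(h_\eta/h_\xi)'\xi\le-Rv .
\]
Since $v_j(0)=1/\mu_j-1/g_0$, we get $v_j(t)\le(1/\mu_1-1/g_0)e^{-\mu_jt}$.
As $g_0\ge\mu_1$, this implies
\[
\Omega(v)\le\max(1,c^2)\,(1/\mu_1-1/g_0)\,\bar F .
\]
By \eqref{lc}, $H_\xi(r)\ge h_\xi\,g(r)/g_0$, and so
$h_\xi\le g_0\Omega(\xi)/z_0$. Multiplying the two bounds gives
$\Theta\le\Lambda\bar F\Omega(\xi)$.

\emph{Bound on $\cV$.} The function $\tilde\eta$ starts at zero and solves
\eqref{adj} with the additional forcing term $a\bar F\one$. Thus
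\[
\tilde\eta(t)=\int_0^ta(s)\bar F(s)\,\xi^{(s)}(t)\,ds ,
\]
where $\xi^{(s)}$ solves \eqref{adj} on $[s,\infty)$ with
$\xi^{(s)}(s)=\one$. The functions $\xi^{(s)}$ are uniformly bounded. Each is
integrable, being at most a multiple of $\xi$. Integration by parts and
Fubini's theorem give
\[
\cV=-\langle\xi',\tilde\eta\rangle
=\int_0^\infty a(s)\bar F(s)
\Big(-\int_s^\infty\xi^{(s)\top}\Sigma\,\xi'\,dt\Big)ds .
\]
Apply Lemma~\ref{order} from time $s$ to the pair $(\xi^{(s)},\xi)$. This is
allowed because $\xi(s)\in\mathcal C$. It shows that the inner expression is
at least $\Omega(\xi(s))$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{main}]
In Steps 1--3 we fix $\beta>0$ and let $\alpha=\alpha(\beta)=\PP\{S\ge\beta\}$.
Step 4 connects this with assumption \eqref{class}. For $x\ge0$ define
\begin{equation}\label{Delta}
\Delta(x)=\alpha x-\frac{1-\alpha}{\cM(x)}
=\frac1{\cM(x)}\Big(\frac{\alpha}{\alpha_0(x)}-1\Big).
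\end{equation}

\emph{Step 1: the bounds involving $\psi$.} For a constant $y>0$ take
\[
f_y(x)=\frac{\cM(\min(x,\beta)/\sqrt y)}{\cM(\beta/\sqrt y)}-1 .
\]
This function is Lipschitz and nondecreasing, has values in $(-1,0]$, and
vanishes for $x\ge\beta$. For $x<\beta$, the equation $\cM'=1+x\cM$ gives
\[
yf_y'(x)-xf_y(x)=x+\sqrt y/\cM(\beta/\sqrt y).
\]
Eq.~\eqref{id1} with $f=1$ gives $\E[S;S<\beta]=-\alpha\beta$. So \eqref{id1}
with $f=f_y$ becomes
\begin{equation}\label{key}
\sqrt y\,\Delta(\beta/\sqrt y)=\E[(\cT-y)f_y'(S)] .
\end{equation}
Take $y=z$ and $y=\bar z$, and use Lemma~\ref{kernel}. We obtain
\begin{equation}\label{sandwich}
\alpha_0(\beta/\sqrt z)\le\alpha\le\alpha_0(\beta/\sqrt{\bar z}).
\end{equation}
Thus $0<\alpha<1$ and $\sqrt z\,\psi\le\beta\le\sqrt{\bar z}\,\psi$.

\emph{Step 2: the bound involving $\psi^*$.} Let $f=f_z$ and
$b=\beta/\sqrt z$. Since $qf(S)=0$, Eqs.~\eqref{id2} and \eqref{Y} give
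\begin{equation}\label{leak}
\begin{split}
\E[\cV f'(S)]&=\E[|f(S)|\,Y]\le\E[Y;S<\beta]\\
&=\E[S_G;S\ge\beta]-\alpha\beta
\le\sqrt z\,\big(\phi(\Phi^{-1}(\alpha))-\alpha b\big).
\end{split}
\end{equation}
The last step is the Hardy--Littlewood rearrangement bound: among events of
probability $\alpha$, an upper tail of $S_G$ maximizes the integral of $S_G$.
Combine \eqref{key}, \eqref{leak} and $\cT-z\le\Lambda\cV$. This shows that
$x=b$ satisfies
\begin{equation}\label{ineq}
\Delta(x)\le\Lambda\big(\phi(\Phi^{-1}(\alpha))-\alpha x\big).
\end{equation}
Hence $b\le\psi^*$, which completes \eqref{bounds}.

For every $x>0$, Mills' inequality $\bar\Phi(x)\ge x\phi(x)/(1+x^2)$ gives
\begin{equation}\label{mills}
\phi(\Phi^{-1}(\alpha))-\alpha x
=\E[\mathcal N-x;\ \mathcal N>\bar\Phi^{-1}(\alpha)]
\le\E(\mathcal N-x)^+\le\frac{\phi(x)}{1+x^2}.
\end{equation}
By \eqref{Delta}, every $x>0$ satisfying \eqref{ineq} therefore satisfies
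\begin{equation}\label{ratio}
\frac{\alpha}{\alpha_0(x)}\le1+\frac{\Lambda}{1+x^2}.
\end{equation}
The choice $x=b$ proves \eqref{relerr}. The choice $x=\psi^*\ge\psi$ and
Eq.~\eqref{logder} give
$\psi(\psi^*-\psi)\le\log(\alpha/\alpha_0(\psi^*))\le\Lambda/(1+\psi^2)$. This
proves \eqref{gap}.

\emph{Step 3: the queue length.} In \eqref{id1}, let $f$ vanish on
$(-\infty,\beta]$, with $f'\ge0$ continuous and compactly supported in
$(\beta,\infty)$. Then
\[
z\,\E f'(S)\le\beta\int f'(x)\,\PP\{S>x\}\,dx\le\bar z\,\E f'(S).
\]
So $S$ has a density on $(\beta,\infty)$, lying between
$\beta\PP\{S>x\}/\bar z$ and $\beta\PP\{S>x\}/z$. Integration gives
$\alpha e^{-\beta x/z}\le\PP\{S>\beta+x\}\le\alpha e^{-\beta x/\bar z}$. By
Lemma~\ref{limit}, this is \eqref{tail}.

\emph{Step 4: existence of the limit.} Since $S$ is nonincreasing in $\beta$,
Step 3 gives
$\alpha(\beta')\le\alpha(\beta)e^{-\beta(\beta'-\beta)/\bar z}$ for
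$\beta'>\beta$. So $\alpha(\cdot)$ is strictly decreasing. It is continuous
by a diagonal argument, because Lemma~\ref{limit} allows any sequence
$\beta_n\to\beta$. By \eqref{sandwich}, it maps $(0,\infty)$ onto $(0,1)$.

Now assume \eqref{class} and put $\beta_n=(1-\rho_n)\sqrt n$. By
Lemma~\ref{limit}, any limit point of $\beta_n$ in $(0,\infty)$ is the unique
solution of $\alpha(\beta)=\alpha$. It remains to exclude $0$ and $\infty$.
For a fixed input, the Kiefer--Wolfowitz recursion \cite{KW} shows that
adding servers does not increase any FCFS waiting time. So it does not
increase the number of jobs in the system, or the probability that all
servers are busy. Compare the $n$th system with one that has the same input
and $\lceil\lambda_n+\beta'\sqrt{\lambda_n}\rceil$ servers. A limit point
$\infty$ would give $\alpha\le\alpha(\beta')$ for all $\beta'>0$. A limit
point $0$ would give $\alpha\ge\alpha(\beta')$ for all $\beta'>0$. Both
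contradict $0<\alpha<1$.
\end{proof}

\begin{remark}\label{sqrt}
For $k=1$ we have $z=\bar z=z_0$ and $\Lambda=0$. Then
$L^*=U^*=\sqrt{z_0}\,\psi$, the known GI/M/n value \cite{W05}. Proposition~1
of \cite{ZSS} gives $z_0\psi$ in this case, so it cannot hold as printed when
$c\ne1$. The factors $1+(c^2-1)P_i/2$ there should carry square roots. With
this change, which has no effect when $c=1$, its expressions are
\begin{equation}\label{old}
L=\psi(\alpha)\max_i\sigma_i,\qquad U=\psi(\alpha/k)\sum_i\sigma_i,\qquad
\sigma_i^2=\Big(1+\frac{c^2-1}{2}P_i\Big)\frac{\mu P_i}{\mu_i}.
\end{equation}
For $k\ge2$, we have $U-L\to\infty$ as $\alpha\to0$.
\end{remark}

\begin{corollary}\label{compare}
Let $k\ge2$, and let $L$ and $U$ be given by \eqref{old}.
\begin{enumerate}
\item[(a)] $U^*<U$ if $k\ge3$, and also if $k=2$ and $\Lambda\le1+\psi^2$.
\item[(b)] For fixed $c$ and $F$, the constant $\sqrt z$ is the largest
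$\sigma$ such that $\beta\ge\sigma\psi(\alpha)$ for all $\alpha$.
\item[(c)] $L^*>L$ if $c\ge1$. If $c<1$, then either $L^*\ge L$ for all
$\alpha$, or the inequality $\beta\ge L$ fails for all small $\alpha$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) We have $\sigma_i^2=\Gamma_{ii}$, and $\Gamma$ is positive definite, so
$\sqrt z<\sum_i\sigma_i$. It suffices to show $\alpha_0(\psi^*)\ge\alpha/k$.
For $k=2$ this follows from \eqref{ratio}. For $k\ge3$, put
$\chi=\phi(\Phi^{-1}(\alpha))/\alpha$. Eq.~\eqref{root} gives
$\psi^*\le\max(\psi,\chi)$. The number $\chi$ is the mean of $\mathcal N$
given $\bar\Phi(\mathcal N)<\alpha$. Jensen's inequality for the convex
function $-\log\bar\Phi$ gives $\bar\Phi(\chi)\ge\alpha/e$. Finally
$\alpha_0>\bar\Phi$ on $(0,\infty)$, since $x\bar\Phi(x)<\phi(x)$.

(b) By \eqref{bounds} and \eqref{gap}, $\beta/\psi\to\sqrt z$ as $\alpha\to0$.

(c) If $c\ge1$, all entries of $\Gamma$ are nonnegative, so
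$z>\max_i\Gamma_{ii}$. The second statement follows from the limit in the
proof of (b).
\end{proof}

\section{Heavy Traffic Limit Analysis for Small Delay Probabilities}
\label{small}

The next result identifies the leading term of $\beta-L^*$. It shows that the
order $\psi^{-3}$ in \eqref{gap} cannot be improved unless service is
exponential.

\begin{proposition}\label{second}
Fix $c$ and $F$. Let $\beta$ be as in Proposition~\ref{main}, let
$b=\beta/\sqrt z$, and let $K$ be given by \eqref{LK}. As $\alpha\to0$,
\begin{equation}\label{expand}
\beta=\sqrt z\,\Big(\psi+\frac{K}{\psi^3}+o(\psi^{-3})\Big),\qquad
\alpha=\alpha_0(b)\Big(1+\frac{K}{b^2}+o(b^{-2})\Big).
\end{equation}
Moreover, $K>0$ if $k\ge2$, and $K=0$ if $k=1$.
\end{proposition}

Throughout this section $f=f_z$, and limits are taken as $b\to\infty$, which
is equivalent to $\alpha\to0$. We first show that congestion at two separated
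times is negligible.

\begin{lemma}\label{decouple}
For each fixed $\varepsilon>0$,
\[
\sup_{t\ge\varepsilon}\E\big[(1+f(S))\,(a(t)+q(-t))\big]
=o\big(\phi(b)b^{-3}\big).
\]
\end{lemma}

\begin{proof}
Call a quantity negligible if it is $o(\phi(b)b^{-3})$, uniformly in
$t\ge\varepsilon$. By \eqref{relerr}, $\alpha=O(\phi(b))$. By \eqref{Y},
Jensen's inequality and \eqref{tail},
\[
\tfrac12\PP\{Y>1\}\le\E(Y-\tfrac12)^+\le\E(q-\tfrac12)^+
\le\alpha\,\frac{\bar z}{\beta}\,e^{-\beta/(2\bar z)} ,
\]
which is negligible. We have $0<1+f\le1$ and
$q(-t)\le\frac12a(t)+(q(-t)-\frac12)^+$. So it suffices to treat
$\E[(1+f(S))a(t)]$.

The covariance function of $S_G$ is
\begin{equation}\label{cov}
\gamma(t)=\one^\top\Gamma e^{-Rt}\one=\Omega(e^{-Rt}\ell)
\in(0,ze^{-\mu_1t}].
\end{equation}
Choose $\vartheta\in(0,1)$ with
$(1+\vartheta)^2>2(1+e^{-\mu_1\varepsilon})$. On $\{S\le\vartheta\beta\}$ we
have $1+f(S)\le e^{-(1-\vartheta^2)b^2/2}$. Since $\E a(t)=\alpha$, this event
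contributes a negligible amount.

Suppose instead that $S>\vartheta\beta$ and $a(t)=1$. Then $Y(0)>1$, or
$Y(-t)>1$, or $S_G(0)+S_G(-t)>(1+\vartheta)\beta-2$. For large $\beta$, the
last event has probability at most
\[
\exp\Big(-\frac{((1+\vartheta)\beta-2)^2}{4z(1+e^{-\mu_1\varepsilon})}\Big).
\]
This is negligible by the choice of $\vartheta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{second}]
Fix $0<\varepsilon<\min(1,1/g_0)$. We first show that
\begin{equation}\label{Vasym}
\E[\cV f'(S)]\sim\sqrt z\,\phi(b)/b^2 .
\end{equation}
By \eqref{leak} and \eqref{mills}, the left side is at most
$\sqrt z\,\E(\mathcal N-b)^+$. By \eqref{leak}, \eqref{Y} and
Lemma~\ref{decouple}, it equals
\[
\E q-\int_0^\infty g(t)\,\E[(1+f(S))\,q(-t)]\,dt
\ \ge\ (1-g_0\varepsilon)\,\E q-o(\phi(b)b^{-3}).
\]
Since $S\ge S_G$, we have $\E q\ge\sqrt z\,\E(\mathcal N-b)^+$. Now
$\E(\mathcal N-b)^+\sim\phi(b)/b^2$ and $\varepsilon$ is arbitrary, so
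\eqref{Vasym} holds.

Next we compare $\cT-z$ with $K\cV$. By definition,
$\cT+\cV=\langle\xi,e^{-Rt}\one\rangle$. Integrating the identity
\[
(\xi^\top\Gamma e^{-Rt}\one)'=-\xi^\top\Sigma e^{-Rt}\one+a\,h_\xi\gamma
\]
gives $\cT+\cV=z+\int a\,h_\xi\gamma$. Together with $\cT-z=\int a\Theta$,
this yields
\[
\cT-z-K\cV=\int_0^\infty a(t)\,\varrho(t)\,dt,\qquad
\varrho=(1+K)\Theta-Kh_\xi\gamma .
\]
At $t=0$ we have $\Theta=g_0z-z_0=Kz_0$ and $h_\xi\gamma=g_0z=(1+K)z_0$. So
$\varrho(0)=0$. The functions $\xi,\eta$ and their derivatives are bounded by
$C$, whatever $a$ is. With \eqref{three} and \eqref{cov}, this gives
\[
|\varrho(t)|\le C\min(t,e^{-\mu_1t}).
\]
Since $\xi\ge e^{-Rt}\one$, the last bound in \eqref{three} gives
$\int_0^\varepsilon a\le C\cV$. Log-convexity of $\cM$ gives
$f'\le(1+f)(b+1)/\sqrt z$. Split the integral of $a\varrho$ at $\varepsilon$,
and use Lemma~\ref{decouple} on the second part. We obtain
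\[
\big|\E[(\cT-z-K\cV)f'(S)]\big|
\le C\varepsilon\,\E[\cV f'(S)]+o(\phi(b)b^{-2}).
\]
Since $\varepsilon$ is arbitrary, \eqref{key} and \eqref{Vasym} give
$\Delta(b)=(K+o(1))\phi(b)/b^2$. By \eqref{Delta}, this is the second formula
in \eqref{expand}.

Thus $\log(\alpha_0(\psi)/\alpha_0(b))=(K+o(1))/b^2$. By \eqref{gap},
$b-\psi\to0$. By \eqref{logder}, the logarithm therefore equals
$(1+o(1))\psi\,(b-\psi)$, and the first formula follows.

Finally,
$Kz_0=\Theta(0)=\int_0^\infty(g_0\bar F-g)(F+c^2\bar F)\,dr$. The hazard rate
$g/\bar F$ is constant for $k=1$ and strictly decreasing for $k\ge2$. This
gives the sign of $K$.
\end{proof}

\begin{remark}
In particular, $\beta^{-2}\log\alpha\to-1/(2z)$. For hyper-exponential
service, this is the exact value of the exponent bounded in \cite{Gold}.
\end{remark}

\section{Applications in Cloud Computing}
\label{cloud}

Consider a cloud that follows the model of Section~\ref{model}, with offered
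load $\lambda/\mu$ and target delay probability $\alpha$. Suppose it keeps
\[
n=\big\lceil\lambda/\mu+\beta'\sqrt{\lambda/\mu}\,\big\rceil
\]
machines active, for a fixed $\beta'>0$. By Lemma~\ref{limit} and
Proposition~\ref{main}, its delay probability converges as
$\lambda\to\infty$. The limit is at most $\alpha$ if $\beta'\ge U^*$, and it
exceeds $\alpha$ if $\beta'<L^*$.

So $\beta'=U^*$ is an asymptotically safe choice. By \eqref{gap}, it exceeds
the smallest safe coefficient by a fraction of at most
$\Lambda/(\psi^2+\psi^4)$. By Proposition~\ref{second}, the choice
$\beta'=L^*$ suggested by Whitt's approximation misses the target slightly
when $k\ge2$ and $\alpha$ is small.

\section{Numerical Analysis}
\label{numer}

We evaluate the formulas on the example of \cite{ZSS}. The service rates are
$(1,8,20)$, the phase probabilities are $(0.6,0.25,0.15)$, and
$\alpha=0.005$. In Table~\ref{tab}, $L$ and $U$ are computed from
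\eqref{old}.

\begin{table}[ht]
\centering
\begin{tabular}{c|cc|cc|cc}
$c^2$ & $z$ & $\Lambda$ & $L$ & $U$ & $L^*$ & $U^*$\\\hline
$0$   & 0.64 & 9.20 & 2.12 & 3.33 & 2.09 & 2.22\\
$1/2$ & 0.82 & 6.13 & 2.34 & 3.60 & 2.37 & 2.49\\
$1$   & 1.00 & 4.60 & 2.53 & 3.85 & 2.61 & 2.72\\
$2$   & 1.36 & 6.13 & 2.89 & 4.30 & 3.05 & 3.20
\end{tabular}
\caption{The two intervals for $\beta$, rounded to two decimals.}
\label{tab}
\end{table}

The new interval is about ten times shorter in each row. The first row has
$L>L^*$. By Corollary~\ref{compare}(c), the expression $L$ is then not a
valid lower bound once $\alpha$ is small enough.

For Poisson arrivals and $\rho=0.95$, the heavy traffic approximation
$n\approx(\beta/(1-\rho))^2$ turns $[L,U]$ into about $2570$ to $5930$
machines. It turns $[L^*,U^*]$ into about $2730$ to $2970$ machines.

\section{Conclusion}
\label{concl}

We have bounded the spare capacity of the GI/H/n queue from both sides, for
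every delay probability in $(0,1)$ and all renewal arrivals of finite
variance. For a fixed model the bounds close up as $\alpha\to0$, and the first
correction to the peakedness formula is $K\sqrt z/\psi^3$. All results
concern the limit $n\to\infty$. Versions for finite $n$, and for service laws
that are not hyper-exponential, are natural next steps.

\end{document}
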